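# Noisy Interpolation Learning with Shallow Sigmoidal Networks Is Catastrophic Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks that interpolate noisy data are widely believed to overfit in a tempered way. Joshi, Vardi and Srebro confirmed this for minimum-norm univariate two-layer ReLU networks under the $L_p$ loss with $p<2$. For $p\ge2$, rare spikes make the risk diverge. We show that the same learning rule with the tanh or logistic activation fails at almost every point. At any positive noise level, the prediction at a random test point tends to infinity in probability, so overfitting is catastrophic for every loss that grows without bound. The proof solves the non-convex norm minimization problem asymptotically: for tanh, the least squared weight norm that fits $n$ points is $(\pi^4/6+o(1))\,n^3/\log^2n$. In contrast, we show that for ReLU networks every stationary point of weight-decay training that fits the data is tempered for $p<2$, at every width.

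## 1 Introduction

Mallinar et al. (2022) call an interpolating method *benign* if its risk converges to the Bayes risk, *catastrophic* if its risk diverges, and *tempered* otherwise. Their experiments suggest that neural networks are typically tempered.

Joshi, Vardi and Srebro (2023) tested this rigorously for regression, using the univariate two-layer ReLU network of least weight norm. They found tempered overfitting in $L_p$ for $1\le p<2$ and catastrophic overfitting for $p\ge2$. The latter is due to a few tall spikes, and the error at a typical point stays at the noise level. Is this good typical behavior a property of minimum-norm networks in general, or of the ReLU?

We answer the question by changing the activation in their model. Consider networks of unrestricted finite width,
$$f(x)=\sum_j a_j\tanh(w_jx+b_j)+a_0x+b_0,\qquad \|\theta\|^2=\sum_{j\ge1}(a_j^2+w_j^2+b_j^2).$$
For a sample $S=\{(x_i,y_i)\}_{i=1}^n$, let $N(S)$ be the infimum of $\|\theta\|^2$ over networks that interpolate $S$. A *min-norm interpolator* $\hat f_S$ is any measurable choice of an interpolating network with
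$$\|\theta\|^2\le(1+1/\log n)\,N(S).$$
This includes any exact minimizer. The logistic activation gives the same rule, because $a/(1+e^{-u})=\frac a2+\frac a2\tanh\frac u2$.

**Noisy interpolation learning.** The examples are i.i.d., with
$$x\sim\mathrm{Uniform}([0,1]),\qquad y=f^*(x)+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2)\text{ independent of }x.$$
Here $\sigma>0$ and $f^*$ is any bounded measurable function.

**Why expect tempered overfitting?** Interpolation with a fixed, very smooth kernel is expected to be catastrophic. A network, however, chooses the slope and position of each unit. With steep units it can imitate the nearest-neighbor rule, which is tempered. So the outcome depends on how norm minimization uses this freedom.

### 1.1 Our Contribution

**Catastrophic overfitting at almost every point.** Our main result, Theorem 2, is
$$\Pr_{S,x}\Big[\,|\hat f_S(x)|\ge \exp\big((\log n)^{1/40}\big)\Big]\longrightarrow 1 .$$
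The $L_p$ risk therefore diverges for every $p>0$, and so does the median error. Clipping the output to a fixed range only moves almost all predictions to the ends of that range.

**The exact cost of interpolation.** Theorem 1 gives $N(S)=(\pi^4/6+o(1))\,n^3/\log^2n$. The sharp constant is essential to our proof. It shows that an optimal network is as smooth as interpolation permits, with no spare degrees of freedom to absorb irregular spacing of the inputs.

**The activation matters more than the optimizer.** Theorem 3 shows that ReLU networks cannot fail in this way, even when optimized badly. The tempered bound holds simultaneously for all stationary points, all widths and all positive weight decays, in terms of the noise level and the training error.

**Discussion and takeaways.** Training both layers, with unlimited width and minimal weight norm, does not suffice for tempered overfitting. Among networks that fit the data, the worst stationary ReLU network is tempered in $L_1$, while the globally optimal tanh network diverges almost everywhere.

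Our results are univariate and asymptotic, and the exponent $1/40$ is not optimized. For tanh we analyze norm minimization, not a gradient trajectory. We do not treat other smooth activations.

**Comparison with related work.** Tempered overfitting has been proved for univariate ReLU classifiers (Kornowski et al., 2023) and for smallest or random threshold networks (Harel et al., 2024). In fixed dimension, Rakhlin and Zhai (2019), Haas et al. (2023) and Karhadkar et al. (2026) prove inconsistency for kernel and Sobolev norms. Their lower bounds are compatible with tempered overfitting. Mallinar et al. (2022) and Medvedev et al. (2024) study smooth kernels under a Gaussian universality ansatz. Nakhleh and Nowak (2026) treat smooth activations through a convex variation norm, which differs from the weight norm used here. We know of no earlier analysis of noisy interpolation by sigmoidal networks of minimum weight norm. The results closest to Theorem 3 concern KKT points in univariate classification (Kornowski et al., 2023; Drabik et al., 2026).

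Several classical ideas enter the proof. Fefferman (1994) studied tanh networks through their complex poles. The link between bandwidth and interpolation density goes back to Beurling and to Landau (1967). Bass and Gröchenig (2010) showed that Poisson points are unstable for sampling bandlimited functions.

## 2 Review: Tanh Units and Their Poles

Throughout,
$$\Lambda=\log n,\qquad Y=\Lambda/\pi,\qquad \eta=\Lambda^{-1/10}.$$
We assume that $n$ is large, and "w.h.p." means with probability tending to one. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\sigma$ and $\sup|f^*|$.

We rescale the inputs to unit density, setting $X_i=nx_i$ and $F(z)=f(z/n)$. A nonconstant unit then has the form $\pm a\,T_h(z-t)$, where
$$T_h(z)=\tanh\frac{\pi z}{2h},\qquad h=\frac{\pi n}{2|w|},\qquad t=-\frac{nb}{w}.$$
We call $t$ its *center* and $h$ its *height*. Its poles are simple and lie at $t\pm i(2k+1)h$ for $k\ge0$. With $s=h/Y$ and $\omega(t)=1+t^2/n^2$,
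$$w^2+b^2=\frac{\pi^4n^2}{4\Lambda^2}\cdot\frac{\omega(t)}{s^2}.\tag{1}$$
Thus the norm penalizes poles that are close to the real axis.

The Green function of the strip $|\operatorname{Im}z|<H$, evaluated at real $x$, satisfies
$$G_z(x)=\log\Big|\coth\frac{\pi(x-z)}{4H}\Big|,\qquad \int_{\mathbb R}G_z(x)\,dx=\pi(H-|\operatorname{Im}z|).\tag{2}$$
It is positive and unimodal in $x$. It is at most $G_{\operatorname{Re}z}(x)$, and it decays exponentially on the scale $H$.

Besides standard function theory (Garnett, 1981), we use two results.

- **Markov–Krein theorem** (Karlin and Studden, 1966, Ch. II). Take $n+1$ continuous functions on a compact interval, such that every nontrivial linear combination has at most $n$ zeros. Then any finite positive measure has the same integrals against them as some positive measure with at most $(n+3)/2$ atoms.
- **Littlewood–Offord inequality** (Erdős, 1945). If $|c_1|,\dots,|c_k|\ge1$ and the signs are independent and uniform, then $\sum\pm c_i$ lies in a given interval of length $R$ with probability $O((1+R)/\sqrt k)$.

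## 3 Warm up: interpolating with units of one height

How large must the outer weights be if all units have height $h$? The classical Blaschke product gives an upper bound. Define
$$C_i(h)=\prod_{j\ne i}\Big|\coth\frac{\pi(X_i-X_j)}{4h}\Big|.$$

**Lemma 3.1.** *There are functions $\alpha_i$ such that*
$$\int T_h(X_j-t)\,\alpha_i(t)\,dt=\mathbf 1\{i=j\},\qquad |\alpha_i(t)|\le\frac{2C_i(h)}h\,e^{-(t-X_i)^2/h^2}.$$
*For $0<u<1$ we have $\mathbb E\,C_i(h)^u\le e^{h\kappa(u)}$, where $\kappa(u)<\infty$ and $\kappa(u)=\pi u+O(u^2)$ as $u\to0$.*

*Proof.* Let
$$\varphi_i(z)=e^{-(z-X_i)^2/h^2}\prod_{j\ne i}\frac{\tanh(\pi(z-X_j)/4h)}{\tanh(\pi(X_i-X_j)/4h)}.$$
Then $\varphi_i(X_j)=\mathbf 1\{i=j\}$. On $|\operatorname{Im}z|\le h$, each numerator is analytic and has modulus at most one. For real $x$, integrate $\varphi_i(z)\coth(\pi(z-x)/2h)$ around this strip. The only pole is $z=x$, so the residue theorem gives
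$$\varphi_i(x)=\int T_h(x-t)\,\frac{\operatorname{Im}\varphi_i(t+ih)}{2h}\,dt.$$
This proves the first claim.

Put $\kappa(u)=\int_{\mathbb R}(|\coth(\pi v/4)|^u-1)\,dv$. Given $X_i$, the factors of $C_i(h)^u$ are independent, each with mean at most $1+h\kappa(u)/n$. The expansion of $\kappa$ follows from (2). ∎

So outer weights of size about $e^{\pi h}$ typically suffice. Inner weights have size $n$ up to logarithms, and the two costs balance when $e^{\pi h}\approx n$, that is, at $h\approx Y$. We next show that no mixture of heights does better.

## 4 Min-norm interpolation with random data

### 4.1 Characterizing the min-norm interpolator

**Theorem 1.** *W.h.p.,* $\displaystyle N(S)=\Big(\frac{\pi^4}6+O(\eta)\Big)\frac{n^3}{\log^2n}$.

For the lower bound, we show that a network fitting random labels needs almost $n$ zeros near the real axis. By Jensen's formula, these zeros must be paid for with poles. A unit of relative height $s$ contributes
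$$q(s)=\sum_{k\ge0}\big(3-2(2k+1)s\big)_+.$$

**Lemma 4.1.** *W.h.p., every interpolating network with $\|\theta\|^2\le100n^3/\Lambda^2$ satisfies*
$$\sum_j\psi(t_j)\,q(s_j)\ge\frac12\int_0^n\psi-O(\eta n)$$
*for every $(2/n)$-Lipschitz function $\psi:\mathbb R\to[0,2]$.*

For the upper bound, we make the representation in Lemma 3.1 positive. The Markov–Krein theorem then lets each unit fit two data points.

**Lemma 4.2.** *W.h.p., there is an interpolating network with $a_0=b_0=0$, all centers in $[-\Lambda^4,n+\Lambda^4]$, and*
$$\sum_js_j^{-2}\le\big(\tfrac12+O(\eta)\big)n,\qquad \sum_ja_j^2\le\eta\, n^3/\Lambda^2.$$

These lemmas are proved in Appendices B and C.

*Proof of Theorem 1.* For all $s>0$,
$$s^{-2}-q(s)\ge\tfrac13(1-s)_+^2\,s^{-2}.\tag{3}$$
Indeed, $q(s)=0$ for $s\ge3/2$. On $[1/2,3/2]$ the left side equals $(1-s)^2(1+2s)/s^2$. For $s<1/2$, convexity gives $q(s)\le\frac1{2s}\int_0^\infty(3-2v)_+dv=\frac9{8s}\le\frac9{16}s^{-2}$.

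Apply Lemma 4.1 with $\psi=\min(\omega,2)$. Since $\int_0^n\omega=4n/3$,
$$\sum_j\omega(t_j)\,q(s_j)\ge\big(\tfrac23-O(\eta)\big)n.\tag{4}$$
Together with (1) and (3), this gives the lower bound.

The network of Lemma 4.2 has $\|\theta\|^2\le100n^3/\Lambda^2$ by (1). Lemma 4.1 with $\psi=2-\min(\omega,2)$ shows that it satisfies $\sum_j\psi(t_j)s_j^{-2}\ge(\frac13-O(\eta))n$. Subtracting this from $2\sum_js_j^{-2}\le(1+O(\eta))n$ gives $\sum_j\omega(t_j)s_j^{-2}\le(\frac23+O(\eta))n$. Now (1) gives the upper bound. ∎

Because the two bounds match, a min-norm interpolator has few poles significantly below height $Y$.

**Lemma 4.3.** *W.h.p., the poles $z$ of $\hat f_S(\cdot/n)$ satisfy $\sum_z(Y-|\operatorname{Im}z|)_+\lesssim\sqrt\eta\,n\Lambda$.*

*Proof.* Theorem 1 and (1), (3), (4) give $\sum_j(1-s_j)_+^2s_j^{-2}\lesssim\eta n$. Only $O(n)$ units have $s_j<1$. Each has $O(1/s_j)$ poles in the strip $|\operatorname{Im}z|<Y$, and each such pole contributes at most $Y(1-s_j)$. Apply the Cauchy–Schwarz inequality. ∎

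### 4.2 Catastrophic overfitting for every loss

**Theorem 2.** *Let $f^*$ be bounded, let $\sigma>0$, and let $x\sim\mathrm{Uniform}([0,1])$ be independent of $S$. Then every min-norm interpolator satisfies*
$$\lim_{n\to\infty}\Pr_{S,x}\Big[\,|\hat f_S(x)|\ge\exp\big((\log n)^{1/40}\big)\Big]=1.$$

In particular, if $\ell\ge0$ and $\ell(u)\to\infty$ as $|u|\to\infty$, then the risk $\mathbb E_{(x,y)}\,\ell(\hat f_S(x)-y)$ tends to infinity in probability. Theorems 1 and 2 also hold for tanh networks without the skip connection, since Lemma 4.2 does not use it.

The proof, in Appendix D, resamples a small fraction of the labels and subtracts the two interpolators. The difference vanishes at all the other inputs. By Lemma 4.3, these inputs account for almost all the zeros it can have near the real axis. Its log-modulus therefore follows the logarithmic potential of random points, which fluctuates by about $\sqrt r$ over distance $r$. The difference has constant size at the resampled inputs, and this forces it to be huge at most other points.

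## 5 Stationary points of ReLU networks

Now replace $\tanh$ by the ReLU, and consider the weight-decay objective
$$\tfrac12\sum_i(y_i-f(x_i))^2+\tfrac\lambda2\|\theta\|^2.\tag{5}$$
Write $\hat{\mathcal L}(f)=\frac1n\sum_i(y_i-f(x_i))^2$ for the training error.

**Theorem 3.** *Let $f^*$ be Lipschitz and let $p\in[1,2)$. W.h.p., simultaneously for all widths and all $\lambda>0$, every Clarke stationary point $f$ of (5) satisfies*
$$\int_0^1|f-f^*|^p\le\frac C{2-p}\big(\sigma^2+\hat{\mathcal L}(f)\big)^{p/2},$$
*where $C$ is a universal constant.*

The objective is coercive and semialgebraic, so all limit points of its subgradient flow are stationary (Davis et al., 2020). The tempered bound of Joshi et al. (2023) thus extends to gradient flow with weight decay, from any initialization, whenever it fits the data to the noise level. The proof, in Appendix E, bounds each spike by two local least-squares slopes and then uses their representation of the spacings by exponential variables.

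## Appendix A: Networks in a strip

W.h.p., $\max_i|y_i|\le\Lambda$, and every subinterval of $[0,n]$ of length $\Lambda^2$ contains between $1$ and $2\Lambda^2$ inputs. We assume this in Appendices A–D.

Call a rescaled network $g\not\equiv0$ *moderate* if $\|\theta\|^2\le100n^3/\Lambda^2$ and $|g(X_i)|\le2\Lambda$ for all $i$. Such a network satisfies
$$\sum_js_j^{-2}\lesssim n,\qquad\sum_j|a_j|/h_j\lesssim n^2,\qquad\sum_ja_j^2\le n^3.\tag{6}$$
Fix $H\in\{Y,3Y/2\}$. Let $P$ be the Poisson integral of $(\log|g|-\Lambda)_+$ in the strip $|\operatorname{Im}z|<H$. On the real axis,
$$P(x)=\frac1{2H}\int_{\mathbb R}\frac{(\log|g(u+iH)|-\Lambda)_+}{\cosh(\pi(x-u)/2H)}\,du.$$

**Lemma A.1.** *Every moderate network satisfies $\int_0^nP\lesssim n\log\Lambda$.*

*Proof.* Let $I=[-\Lambda^3,n+\Lambda^3]$. By (6), $\int_{\mathbb R}|g''|\lesssim n^2$. Each $u\in I$ is within $2\Lambda^3$ of two inputs that are at least $\Lambda^2$ apart. The mean value theorem therefore gives
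$$|g(u)|+H|g'(u)|\lesssim\Lambda^3\Big(1+\int_{|v-u|\le2\Lambda^3}|g''(v)|\,dv\Big).$$
The integral of this over $I$ is at most $n^2\Lambda^{O(1)}$.

Write $g(u+iH)-g(u)-iHg'(u)=\sum_ja_jR_j(u)$, with one term for each unit. Put $\zeta=\pi(u-t_j)/2h_j$.

- If $h_j\ge2H$, Taylor's formula gives $|R_j|\lesssim(H/h_j)^2e^{-2|\zeta|}$. By (6), these terms have total $L^1$ norm $O(n^2\Lambda^2)$.
- If $h_j<2H$, then $|R_j|\lesssim(1/|\zeta|+H/h_j)e^{-2|\zeta|}$, so $\int|R_j|^{1/2}\lesssim\Lambda$. There are $O(n)$ such units. By Hölder's inequality and (6), they satisfy $\sum|a_j|^{1/2}\lesssim n^{3/2}$.

Cauchy–Schwarz and subadditivity of the square root now give $\int_I|g(u+iH)/n|^{1/2}du\le n\Lambda^{O(1)}$. By concavity of the logarithm, $\int_I(\log|g(u+iH)|-\Lambda)_+\,du\lesssim n\log\Lambda$.

Outside $I$, the same estimates bound the mean of $\log_+|g(\cdot+iH)|$ on a unit interval at $u$ by $O(\log(n+|u|))$. The exponential decay of the kernel makes this part negligible. ∎

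Call a function a *potential* if it is a sum of Green functions $G_z$ and a nonnegative harmonic function on the strip. In the closed strip, $g$ has finitely many poles and at most linear growth at infinity. The Poisson–Jensen formula therefore gives
$$\log|g|=\Lambda+\Pi-\Phi,\qquad\Pi=P+\sum_{\text{poles }z}G_z,\tag{7}$$
where $\Phi$ is a potential whose Green functions correspond to the zeros of $g$, with multiplicity.

Partition $[0,n]$ into equal *windows* of length between $\Lambda^{3/2}$ and $2\Lambda^{3/2}$. For a window $J$, let $J^-$ be $J$ with length $\eta|J|$ removed from each end.

Call $J$ *clean* for $g$ if $\sum(\operatorname{Im}z)^{-2}\le1$, where the sum runs over the poles within distance $\Lambda$ of $J$. By (6), the sum over all poles is $O(n/\Lambda^2)$. Hence all but an $O(\Lambda^{-1/2})$ fraction of the windows are clean.

Given $J$ and a potential $V$, form $V^\circ\le V$ by replacing $G_z$ with $\min(G_z,\log\Lambda)$ whenever $\operatorname{dist}(z,J)\le H/2$. If $|\operatorname{Im}z|\ge1$, then $G_z\le\log\Lambda$ on the real axis. So $\Pi^\circ=\Pi$ on a clean window.

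**Lemma A.2.** *Every potential $V$ satisfies*
$$\int_J\big(|(V^\circ)'|+V-V^\circ\big)\lesssim\frac{\log\Lambda}\Lambda\int_JV.$$

*Proof.* It suffices to check each term. Suppose $\operatorname{dist}(z,J)\le H/2$. Then $\int_JG_z\gtrsim\Lambda$. By unimodality, the truncation of $G_z$ has total variation at most $2\log\Lambda$. The removed part has integral $O(1)$, because $G_z(x)\le\log(1+\Lambda/|x-\operatorname{Re}z|)$.

Every other term $v$ is nonnegative and harmonic within distance $H/2$ of $J$. Harnack's inequality gives $|v'|\lesssim v/\Lambda$ on $J$. ∎

**Lemma A.3.** *Suppose that $J$ is clean, and that each subinterval of $J$ of length $\sqrt\Lambda$ contains a point where $|g|\ge\sigma$. Then*
$$\int_J\Phi\le(1+\eta)\int_J(\Lambda+\Pi).$$

*Proof.* The function $\Psi=\Lambda+\Pi-\Phi^\circ$ is at least $\log|g|$. Split $J$ into pieces of length between $\sqrt\Lambda$ and $2\sqrt\Lambda$. Each piece contains a point where $\Psi\ge\log\sigma$, so
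$$\int_J\Psi\ge|J|\log\sigma-2\sqrt\Lambda\int_J|\Psi'|.$$
Applying Lemma A.2 to $\Phi$ and $\Pi$ gives
$$\int_J\Phi\le\int_J(\Lambda+\Pi)+O(|J|)+O\Big(\frac{\log\Lambda}{\sqrt\Lambda}\Big)\int_J(\Phi+\Pi).$$
All these integrals are finite, and rearranging proves the claim. ∎

## Appendix B: Proof of Lemma 4.1

Take $H=3Y/2$ and $K=\eta\Lambda$.

**Step 1: most windows have generic labels.** Fix a window $J$. Let $\mathcal H$ be the class of $C^2$ functions $\varphi$ on $J^-$ that vanish at its left endpoint and satisfy $\sup|\varphi'|\le\Lambda^3$ and $\int|\varphi''|\le\Lambda$.

For $\varphi\in\mathcal H$, split $J^-$ into at most $2k$ intervals, each of length at most $|J|/k$ and carrying at most $\Lambda/k$ of $\int|\varphi''|$. Linear interpolation then has error at most $|J|\Lambda/k^2$. Take $k=O(\Lambda^{1.3})$, and round the knots and values to multiples of $\Lambda^{-5}$. This gives a fixed $\eta$-net $\mathcal H_0$ of $\mathcal H$ in the uniform norm, with $\log|\mathcal H_0|\lesssim\Lambda^{1.3}\log\Lambda$.

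Let $\mathbf y$ be the vector of labels of the inputs in $J^-$. Call $J$ *regular* if the following hold.

1. Each subinterval of $J$ of length $\sqrt\Lambda$ contains an input with $|y_i|\ge\sigma$.
2. The interval $J^-$ contains at least $(1-3\eta)|J|$ inputs, and $\|\mathbf y\|_2^2\le C|J|$.
3. For every $\varphi\in\mathcal H_0$ and every real polynomial $Q$ of degree at most $(1-5\eta)|J|$, the vector $(Q(X_i)e^{\varphi(X_i)})_{X_i\in J^-}$ is at distance at least $\eta^{3/4}\sqrt{|J|}$ from $\mathbf y$.

For a suitable constant $C$, conditions 1 and 2 fail with probability $O(1/\Lambda)$, by Chernoff bounds. For condition 3, fix inputs satisfying the count in condition 2, and fix $\varphi$. The vectors in question form a subspace of codimension at least $D=\lceil\eta|J|\rceil\ge\Lambda^{1.4}$. Project onto $D$ directions orthogonal to it. Bounding the Gaussian density shows that the failure probability is at most $(O(\eta^{1/4}))^D\le e^{-D}$, which survives a union bound over $\mathcal H_0$.

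By Markov's inequality, w.h.p. all but an $\eta$ fraction of the windows are regular. This event depends only on $S$. Now let $g$ be any moderate interpolating network.

**Step 2: a regular clean window needs many poles.** We claim that every such window satisfies
$$\int_J\Pi\ge\big(\tfrac12-O(\eta)\big)\Lambda|J|.\tag{8}$$
We may assume that $\int_J\Pi\le\Lambda|J|$. Then Lemma A.3 gives $\int_J\Phi\le3\Lambda|J|$.

Let $Z$ be the multiset of zeros of $g$ within distance $K$ of $J^-$. We first show that $|Z|>(1-5\eta)|J|$. Suppose not. The polynomial $Q(x)=\prod_{z\in Z}(x-z)$ is real, so $g=\pm Qe^\varphi$ on $J^-$. By (7),
$$\varphi=\Lambda+\Pi-\Big(\Phi-\sum_{z\in Z}G_z\Big)-\sum_{z\in Z}\big(G_z+\log|\cdot-z|\big).$$
There are three contributions to $\int_{J^-}|\varphi''|$.

- The terms of $\Pi$ and of $\Phi-\sum_ZG_z$ that are harmonic within distance $K$ of $J^-$ are nonnegative. By Harnack's inequality, they contribute $O(\Lambda|J|/K^2)=O(\Lambda^{0.7})$.
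- A pole $z$ within distance $K$ of $J^-$ contributes $O(1/|\operatorname{Im}z|)=O(K/|\operatorname{Im}z|^2)$. Since $J$ is clean, the total is $O(\Lambda^{0.9})$.
- For $z\in Z$, formula (2) shows that $G_z(x)+\log|x-z|$ has first derivative $O(1/\Lambda)$ and second derivative $O((\Lambda+|x-z|)^{-2})$. These terms contribute $O(|J|/\Lambda)$.

So $\int_{J^-}|\varphi''|\le\Lambda$. The corresponding first-derivative bounds, with Lemma A.2 for $\Pi$, give $\int_{J^-}|\varphi'|\lesssim\Lambda^2$. Hence $\varphi$ belongs to $\mathcal H$ after subtracting a constant, which we absorb into $Q$. Replacing $\varphi$ by its approximation in $\mathcal H_0$ changes the vector $(g(X_i))=\mathbf y$ by $O(\eta\|\mathbf y\|_2)=O(\eta\sqrt{|J|})$. This contradicts condition 3.

Each $z\in Z$ has $|\operatorname{Im}z|\le K$ and lies at distance at least $\Lambda^{1.4}/2$ from the ends of $J$. By (2),
$$\int_J\Phi\ge|Z|\,(1-O(\eta))\,\pi H\ge\big(\tfrac32-O(\eta)\big)\Lambda|J|.$$
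Comparing this with Lemma A.3 proves (8).

**Step 3: summing over windows.** All but an $O(\eta)$ fraction of the windows are regular and clean, and $\Pi\ge0$. So (8) gives
$$\int_0^n\psi\,\Pi\ge\Lambda\Big(\frac12\int_0^n\psi-O(\eta n)\Big).$$
By (6), the strip contains $O(n)$ poles. Each satisfies
$$\int\psi\, G_z\le\psi(\operatorname{Re}z)\,\pi(H-|\operatorname{Im}z|)+O(\Lambda^2/n).$$
Over the poles of unit $j$ in the strip, the numbers $\pi(H-|\operatorname{Im}z|)$ sum to exactly $\Lambda q(s_j)$. With Lemma A.1, this gives
$$\int_0^n\psi\,\Pi\le\Lambda\sum_j\psi(t_j)q(s_j)+O(n\log\Lambda).$$
The two bounds on $\int_0^n\psi\,\Pi$ prove the lemma. ∎

## Appendix C: Proof of Lemma 4.2

Note that $n^{\eta}=\exp(\Lambda^{0.9})$ exceeds every power of $\Lambda$.

**Step 1: good and bad inputs.** Let $h_*=(1-\eta)Y$. Call $i$ *good* if $C_i(h_*)\le n^{1-\eta/2}$, and *bad* otherwise. By Lemma 3.1, with $u$ a small multiple of $\eta$,
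$$\Pr[i\text{ is bad}]\le\exp\big(\Lambda(-u\eta/2+O(u^2))\big)\le e^{-c\eta^2\Lambda}.$$
So w.h.p. at most $n/\Lambda^{10}$ inputs are bad. Also $\mathbb E(\sum_iC_i(1))^{3/4}\le\sum_i\mathbb E\,C_i(1)^{3/4}\lesssim n$. So w.h.p. $\sum_iC_i(1)\le n^{1.4}$.

Take $\alpha_i$ from Lemma 3.1, with height $h_*$ for good $i$ and height $1$ for bad $i$. Restrict it to $|t-X_i|\le\Lambda^2$.

For bad $i$, use Carathéodory's theorem to replace this signed measure by one with $O(\Lambda^2)$ atoms in the same interval and no larger total variation. We preserve the total mass and the outputs at all inputs within $2\Lambda^2$ of $X_i$. At more distant inputs, all these units are within $O(e^{-\Lambda^2})$ of the same value $\pm1$.

The resulting functions $\phi_i$ therefore satisfy
$$|\phi_i(X_j)-\mathbf 1\{i=j\}|\le n^{-10}\quad\text{for all }i,j.\tag{9}$$

**Step 2: making the main measure positive.** Let $I=[-\Lambda^4,n+\Lambda^4]$ and $A=\Lambda^3n^{1-\eta/2}$. For $h\le\Lambda^2$ and $x\in[0,n]$, direct integration gives $\int_IT_h(x-t)\,dt=2x-n+O(e^{-\Lambda^2})$. Hence
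$$B(x)=A\int_I\big(T_{h_*}(x-t)-T_{\Lambda^2}(x-t)\big)\,dt$$
satisfies $|B|\le1$ on $[0,n]$. By (9), there are coefficients $|c_i|\le2\Lambda$ for which $B+\sum_ic_i\phi_i$ interpolates exactly. This function equals
$$\int_IT_{h_*}(x-t)\,(A+\alpha(t))\,dt\;-\;A\int_IT_{\Lambda^2}(x-t)\,dt\;+\sum_{i\text{ bad}}c_i\phi_i(x),$$
where $\alpha$ is the sum of the truncated densities $c_i\alpha_i$ over good $i$. At each $t$, only $O(\Lambda^2)$ of them are nonzero. So $|\alpha|\lesssim\Lambda^2n^{1-\eta/2}$, and $A+\alpha\ge0$.

**Step 3: two data points per unit.** As functions of $v=e^{\pi t/h}$, the functions $T_h(X_i-t)$ are rational of degree one, with distinct poles. A nontrivial combination of them and the constant $1$ therefore has at most $n$ zeros. Apply the Markov–Krein theorem to each of the two integrals. Each is replaced by at most $(n+3)/2$ units, with the same total mass and the same values at all inputs.

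The resulting finite network interpolates. It has $\sum_j|a_j|\lesssim An+\Lambda n^{1.4}\lesssim An$, and
$$\sum_js_j^{-2}\le\frac{n+3}{2(1-\eta)^2}+O\Big(\frac n{\Lambda^2}\Big)+O\Big(\frac n{\Lambda^{10}}\cdot\Lambda^2\cdot\Lambda^2\Big).$$

Finally, let $M=n^{1-\eta/4}$, and split unit $j$ into $\lceil|a_j|/M\rceil$ equal copies. This adds $O(\Lambda^3n^{1-\eta/4})$ units, each with $s^{-2}\le\Lambda^2$, which is negligible. Afterwards $\sum_ja_j^2\lesssim MAn=\Lambda^3n^{3-3\eta/4}$. Both claimed bounds follow. ∎

## Appendix D: Proof of Theorem 2

Let $\delta=\sqrt\eta=\Lambda^{-1/20}$. Index the examples in the order they were drawn. Form $\tilde S$ by independently resampling the noise of the first $\lceil\delta n\rceil$ examples, and call the other examples *kept*. Let $F$ and $\tilde F$ be the rescaled min-norm interpolators of $S$ and $\tilde S$. Let $X$ be an independent uniform point of $[0,n]$, and put $g=F-\tilde F$. We will show that w.h.p.
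$$\log|g(X)|\ge\tfrac32\Lambda^{1/40}.\tag{10}$$

This suffices. Put $M=\exp(\Lambda^{1/40})$. Given $X$, the inputs and the kept labels, $F(X)$ and $\tilde F(X)$ are i.i.d. So by Jensen's inequality and (10),
$$\Pr[|F(X)|<M]^2\le\Pr\big[|F(X)|<M,\ |\tilde F(X)|<M\big]\le\Pr[|g(X)|<2M]\to0.$$

**Step 1: the kept inputs are almost all of the zeros.** By Theorem 1, $g$ is moderate w.h.p. Apply (7) with $H=Y$. Lemmas 4.3 and A.1, together with (2), give
$$\int_0^n\Pi\lesssim\delta n\Lambda.\tag{11}$$
Since $g$ vanishes at the kept inputs, we can write
$$\Phi=U+V,\qquad U=\sum_{i\text{ kept}}G_{X_i},$$
where $V$ is a potential. Note that $U$ depends only on the kept inputs.

Call a resampled input *marked* if its two labels differ by at least $\sigma$. Call a window $J$ *good* if:

- it is clean for $g$;
- each of its subintervals of length $\sqrt\Lambda$ contains a marked input;
- $J^-$ contains at least $(1-\delta-3\eta)|J|$ kept inputs.

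Marked inputs have density of order $\delta$. So Chernoff bounds and Markov's inequality show that w.h.p. a $1-o(1)$ fraction of the windows are good.

By (2), each kept input in $J^-$ contributes at least $\Lambda-1$ to $\int_JU$. A good window therefore has $\int_JU\ge(1-2\delta)\Lambda|J|$. Subtracting this from the bound of Lemma A.3 gives
$$\int_JV\le3\delta\Lambda|J|+2\int_J\Pi.\tag{12}$$

**Step 2: $\log|g|$ follows $-U$ locally.** On each good window, put $\Psi=\Lambda+\Pi-V^\circ$. Then
$$\log|g|=\Psi-U-(V-V^\circ).\tag{13}$$
By Lemma A.2, (11) and (12),
$$\sum_{J\text{ good}}\int_J\big(|\Psi'|+V-V^\circ\big)\lesssim\delta n\log\Lambda.$$
Divide the windows into equal cells of length $r\in[\Lambda^{1/15},2\Lambda^{1/15}]$, and let $I$ be the cell containing $X$. By Markov's inequality over $X$, w.h.p. $I$ lies in a good window and
$$(V-V^\circ)(X)\le1,\qquad\int_I|\Psi'|\le\delta r\log^2\Lambda=o(\Lambda^{1/50}).$$
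At a marked input $X_i\in I$, equation (13) gives $\Psi(X_i)\ge U(X_i)+\log\sigma$. Hence w.h.p., for every marked $X_i\in I$,
$$\log|g(X)|\ge U(X_i)-U(X)-\Lambda^{1/50}.\tag{14}$$

**Step 3: $U$ fluctuates.** Let $X'$ be another independent uniform point of $I$. We claim that
$$\Pr\big[|U(X')-U(X)|\le2\Lambda^{1/40}\big]\to0.\tag{15}$$
Put $d=|X-X'|$. W.h.p., $d\ge r/\log r$, and the two outer quarters of the segment between $X$ and $X'$ contain at least $d/4$ kept inputs.

Condition on $X$ and $X'$, on the distances of these inputs from the midpoint, and on all other kept inputs. The sides on which these inputs lie are then independent and uniform. Reflecting one of them through the midpoint reverses its contribution to $U(X')-U(X)$. The size of this contribution is at least
$$\log\frac{\tanh(3\pi d/16Y)}{\tanh(\pi d/16Y)}=\log3-o(1)\ge1.$$
By the Littlewood–Offord inequality, the conditional probability in (15) is $O(\Lambda^{1/40}/\sqrt d)$. This tends to zero because $\sqrt r\ge\Lambda^{1/30}$.

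**Step 4: conclusion.** Fix an integer $m$. Since $\delta r\to\infty$, w.h.p. the cell $I$ contains at least $m$ marked inputs. Given $I$ and the indices of its marked inputs, the first $m$ of them and $X$ are i.i.d. uniform on $I$ and independent of $U$. So $X$ has the largest value of $U$ among these $m+1$ points with probability at most $1/(m+1)$.

By (15) and a union bound, with probability at least $1-1/(m+1)-o(1)$ some marked $X_i\in I$ has $U(X_i)-U(X)\ge2\Lambda^{1/40}$. Since $m$ is arbitrary, (14) proves (10). ∎

## Appendix E: Proof of Theorem 3

In this appendix the inputs are sorted and not rescaled, and implied constants are universal. Put $\rho_i=y_i-f(x_i)$, $e_i=f(x_i)-f^*(x_i)$ and $\ell_i=x_{i+1}-x_i$, with $x_0=0$ and $x_{n+1}=1$. Let $L$ be the Lipschitz constant of $f^*$.

**Step 1: an identity at each kink.** Stationarity gives $\sum_i\rho_i=\sum_i\rho_ix_i=0$. For each unit it also gives
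$$\lambda a=\sum_i\rho_i(wx_i+b)_+,\qquad\lambda(w,b)=a\sum_i\rho_i\chi_i\,(x_i,1),$$
where $\chi_i$ is a subgradient of the ReLU at $wx_i+b$. It follows that $a^2=w^2+b^2$. For a nonzero unit the $\chi_i$ cannot all be equal, so it has a kink $t=-b/w\in[x_1,x_n]$.

Set $c_i(t)=\chi_i$ if $w>0$, and $c_i(t)=1-\chi_i$ if $w<0$. Then $c_i(t)$ is $0$ for $x_i<t$ and $1$ for $x_i>t$, and for all real $u$,
$$\sum_i\rho_i\,c_i(t)\,(x_i-u)=\lambda\operatorname{sign}(a)\,\frac{1+tu}{\sqrt{1+t^2}}.\tag{16}$$
This identity has three consequences.

- Taking $u=t$ shows that units with a common kink have the same sign of $a$. The kink is convex if $a>0$ and concave if $a<0$.
- An open gap between inputs contains at most one kink, since two would have the same left side and different right sides.
- Taking $u=x_1$ and $u=x_n$ shows that all kinks lie in $[x_2,x_{n-1}]$.

**Step 2: spikes are bounded by least-squares slopes.** Suppose that $f$ exceeds $\max(f(x_i),f(x_{i+1}))$ inside the $i$-th gap. Then the gap has a concave kink $t$, with slope $\beta_->0$ on its left and $-\beta_+<0$ on its right. The excess is at most $\ell_i\min(\beta_-,\beta_+)$.

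Let $t_0$ be the last convex kink before $t$, and put $c_k=c_k(t_0)-c_k(t)$. If there is no such kink, put $c_k=1-c_k(t)$. By (16), $\sum_kc_k\rho_k(x_k-u)>0$ for all $u\in[0,1]$. Take $u$ to be the $c$-weighted mean of the inputs. Since $f$ has slope at least $\beta_-$ across the support of $c$,
$$\operatorname{Cov}_c(y,x)>\operatorname{Cov}_c(f(x),x)\ge\beta_-\operatorname{Var}_c(x).$$
In particular, the variance is positive. The weights equal one on a block ending at $i$, apart from at most one fractional weight at its left end.

The weighted least-squares slope is a ratio of affine functions of that fractional weight. So it is at most the ordinary least-squares slope of some block $\{j,\dots,i\}$ with $j<i$. The target $f^*$ contributes at most $L$ to that slope. The same argument applies to $\beta_+$, and to downward spikes.

**Step 3: the tails of these slopes.** Write $\ell_i=E_i/\sum_kE_k$, with $E_i$ i.i.d. standard exponentials, and extend $(E_i,\epsilon_i)$ to a two-sided i.i.d. sequence. Let $B_i^-$ be the supremum of the absolute least-squares slopes of the noise over blocks ending at $i$, computed with the spacings $E_k$. Define $B_i^+$ in the same way for blocks starting at $i+1$. By Step 2, on the $i$-th gap,
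$$|f-f^*|\le\max(|e_i|,|e_{i+1}|)+2L\ell_i+E_i\min(B_i^-,B_i^+).\tag{17}$$

A block of two points has absolute slope above $v$ with probability at most $2\sigma/v$. Now take a block of $k\ge3$ points and let $m=\lfloor k/3\rfloor$. Let $\Gamma$ be the distance between its $m$-th points from the left and from the right. The centered inputs have sum of squares at least $m\Gamma^2/2$, and $\mathbb E[1/\Gamma]=1/(k-2m)$. So the expected absolute slope is $O(\sigma k^{-3/2})$. Summing over $k$ gives $\Pr[B_i^\pm>v]\lesssim\sigma/v$.

The variables $E_i$, $B_i^-$ and $B_i^+$ are independent. Therefore
$$\mathbb E\big[E_i^{1+p}\min(B_i^-,B_i^+)^p\big]\lesssim\frac{\sigma^p}{2-p}.$$
By the ergodic theorem, the last term of (17) contributes $O(\sigma^p/(2-p))$ to the risk w.h.p. The middle term contributes $o(1)$.

**Step 4: the remaining terms.** W.h.p., $\frac1n\sum_ie_i^2\lesssim\sigma^2+\hat{\mathcal L}(f)$ for every $f$. Let $p'=2/(2-p)$. Hölder's inequality, the law of large numbers and the bound $(\mathbb E E_i^{p'})^{1/p'}\le p'$ give
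$$\sum_{i=1}^{n-1}\ell_i\max(|e_i|,|e_{i+1}|)^p\lesssim\frac1{2-p}\big(\sigma^2+\hat{\mathcal L}(f)\big)^{p/2}.$$

Finally, $f$ is affine on $[0,x_2]$. So the interval $[0,x_1]$ contributes at most
$$\ell_0\big((1+\ell_0/\ell_1)(|e_1|+|e_2|)+2L\ell_0\big)^p.$$
The variables $n\ell_0$ and $\ell_0/\ell_1$ are tight, and $e_1^2+e_2^2\lesssim n(\sigma^2+\hat{\mathcal L}(f))$. Since $p<2$, this contribution is negligible. The same holds for $[x_n,1]$.

Every event used above depends only on $S$, so the bound holds for all stationary points at once. ∎
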